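# Learning More Takes Looking Further: The Price of Local Token Weighting under a Response-Level KL Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-weighted supervised fine-tuning aims to move a model toward an expert while keeping it near the base model. InfoSFT (Sabbaghi et al., 2026) derives a near-oracle weight for a single prediction and then applies it at every token. We determine how good any such local procedure can be when both KL divergences are measured on whole responses. We work in the tabular proximal model behind InfoSFT. There is one demonstration of $H$ tokens, token surprisals are at most $\ell$, and a KL budget $B$ must be met on every demonstration.

Suppose each token's update may depend on its position and on a window of $m$ neighboring tokens. For fixed $\ell$, $B\to\infty$ and $B+m=o(H/\log H)$, the minimax regret against an oracle with the same budget is

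$$(1+o(1))\,\frac{H\ell}{B}\,e^{-W(m\ell/B)},$$

where $W$ is the Lambert function. In this regime, InfoSFT with its constant set from the budget is asymptotically minimax among rules with $m=o(B)$, and a windowed extension attains the bound for every $m$. Rules that read the whole response have minimax regret $\log H+O(1)$ whenever $B\ge1$ and $\ell\ge\log2$. At a fixed budget, every bounded-window rule therefore has worst-case regret linear in $H$, although logarithmic regret is possible.

## 1 Introduction

Supervised fine-tuning (SFT) teaches a language model from expert demonstrations, and can damage what the model already knows. A popular remedy weights each demonstrated token by a function of its likelihood (Wu et al., 2025; Li et al., 2025). Sabbaghi et al. (2026) cast the choice of weight as an optimization problem: reduce the divergence from the expert as far as possible, under a budget on the divergence from the base model. Their rule, InfoSFT, is provably close to an oracle for a single low-likelihood prediction. They then apply it to each token separately.

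This last step leaves two issues open. **(i)** Per-token guarantees need not combine. Learning is measured on prefixes that the expert generates, whereas drift is measured on prefixes that the updated model generates. The cost of changing one token thus depends on what was done to all earlier ones. **(ii)** If the combination is lossy, it is unclear what would repair it. The candidates include a better weight function, a training schedule, token positions, teacher probabilities and nearby context. We therefore ask:

> *Under a KL budget on whole responses, how much of the response must a token's weight depend on?*

We answer this by reducing the problem to the law of one integer, the time at which a generated response first leaves the demonstration. Surprisal left unlearned early in a response discounts the drift of everything after it. An oracle pays for this discount once. A local rule cannot tell whether it has already paid, so it must keep paying.

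**Our contributions**, all in the tabular model with one demonstration per prompt, are the following.

- **A lower bound for every local rule.** Theorem 4.2(b) bounds the regret of any rule that reads a window of $m+1$ positions and meets the budget on every demonstration. The rule may use arbitrary schedules, the position, and the expert's probabilities inside the window.
- **A matching rule.** *Windowed lifting* attains this bound, including its leading constant, for fixed $\ell$, $B\to\infty$ and $B+m=o(H/\log H)$. For $m=0$ it is InfoSFT. In this regime InfoSFT's leading constant can be improved only by windows that can hold on the order of $B$ nats of surprisal.
- **An exponential improvement beyond local rules.** For $B\ge1$ and $\ell\ge\log 2$, whole-response rules have minimax regret $\log H+O(1)$ (Theorem 4.3). For fixed $\ell$, one running sum of surprisals already gives $O(\log H)$.

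### 1.1 Related Work

**Likelihood-based weights.** DFT weights a token by its current probability (Wu et al., 2025), and PriFT uses the frozen base model instead (Wang et al., 2026). Li et al. (2025) compare a family of such objectives. Xie et al. (2026) reinterpret weights as soft targets, and Xiong and Singh (2026) show that several of them collapse diversity. The closest work is Sabbaghi et al. (2026), whose model and objectives we adopt. Their lemmas concern one conditional distribution at a time, and our results do not contradict them. We show that near-optimality does not carry over to the response.

**Weights that look beyond the token.** Qin and Springenberg (2025) use importance weights, and Malladi et al. (2026) filter whole sequences. Qi et al. (2025) regularize the first few tokens more strongly in order to preserve safety behavior. Our rules also protect the beginning of a response, but measure it in surprisal rather than position. Our lower bound shows that position alone is not enough.

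**Tokens versus sequences.** Zucchet and Linderman (2026) point out that the direction of a sequence-level KL divergence fixes which model supplies the prefixes. Rohatgi et al. (2025) prove that next-token learners amplify misspecification with the horizon. Our obstruction is different, since it appears with a tabular model and a known, deterministic expert. We know of no earlier tradeoff between window length and regret for this problem.

**Borrowed techniques.** Averaging over block alignments follows the shifting technique of Hochbaum and Maass (1985). The rule in Theorem 4.3(a) is a variant of Shtarkov's (1987) universal coding construction. Mixing with a base policy to limit change goes back at least to Kakade and Langford (2002).

## 2 Method

We first recall the token-wise update and InfoSFT. We then define local rules and construct the one that turns out to be optimal. Logarithms are natural, $\log^+x=\max\{0,\log x\}$, $\mathrm{kl}$ is the Bernoulli KL divergence, and $H_b$ is the binary entropy.

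**Token-wise proximal updates.** Fix a prompt and omit it from the notation. Responses have $H$ tokens from a finite vocabulary. The base model is $\pi_0$, the expert is $p^*$, and the demonstration is $y^*\sim p^*$. Write

$$q_t=\pi_0(y_t^*\mid y^*_{<t}),\qquad \ell_t=\log(1/q_t),\qquad A_t=\ell_1+\dots+\ell_t,$$

with $A_t=0$ for $t\le0$. We call $\ell_t$ the *surprisal* of token $t$.

A proximal step with reward $\Omega_t$ on $y_t^*$ and KL coefficient $\beta$ changes $q_t$ to $r_t$, where

$$\operatorname{logit}r_t=\operatorname{logit}q_t+\Omega_t/\beta .$$

The other tokens at that prefix keep their relative probabilities, and prefixes off the demonstration are unchanged. We call the resulting model $\pi$ an *update*. We allow any $r_t\in[0,1]$, except that $r_t=1$ when $q_t=1$.

With $\bar r_t=r_1\cdots r_t$ and $\bar r_0=1$, the chain rule gives the *drift*

$$D:=\mathrm{KL}(\pi\|\pi_0)=\sum_{t=1}^H\bar r_{t-1}\,\mathrm{kl}(r_t\|q_t).\tag{1}$$

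**InfoSFT.** The clipped rule of Sabbaghi et al. takes $\Omega_t/\beta=[\operatorname{logit}\bar p-\operatorname{logit}q_t]_+$ for a constant $\bar p$. It gives $r_t=\max\{q_t,\bar p\}$, so it caps every token's surprisal at $\log(1/\bar p)$.

**Local rules.** The *record* at position $i$ consists of the token $y_i^*$ and the distribution $\pi_0(\cdot\mid y^*_{<i})$. A rule has *memory $m$* if there are integers $m_1,m_2\ge0$ with $m_1+m_2=m$ such that $r_t$ is a function of $t$ and the records at positions $t-m_1,\dots,t+m_2$. Positions outside $\{1,\dots,H\}$ are ignored. A *whole-response rule* may use all records.

Memory $0$ already includes any number of tabular training steps whose weights depend on the token's current likelihood, its base likelihood, its position and the step number. In particular, it includes SFT, DFT, InfoSFT, and SFT followed by InfoSFT.

**Windowed lifting.** Suppose that $\ell_t\le\ell$ for all $t$ and that the drift budget is $B\ge1$. Let $W$ be the inverse of $x\mapsto xe^x$ on $[0,\infty)$, and set

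$$h=\frac{\ell}{B}\,e^{-W(m\ell/B)},\qquad k=(m+1)h.\qquad\text{Then } he^{hm}=\frac{\ell}{B}.\tag{2}$$

Cut the response into blocks of $m+1$ tokens. In each block, leave the first $k$ nats of surprisal unlearned and remove the rest. Averaging the remaining surprisal over all $m+1$ alignments of the blocks gives

$$\boxed{\;\eta_t=\frac1{m+1}\sum_{j=0}^m\min\Big\{\ell_t,\ \big[k-(A_{t-1}-A_{t-1-j})\big]_+\Big\},\qquad r_t=\max\Big\{q_t,\ e^{-\max\{\eta_t,\,1/H\}}\Big\}\;}\tag{3}$$

The floor $1/H$ reserves probability for expert responses other than $y^*$. This rule has memory $m$, looks only backward, and has nonnegative weights.

**Remark 2.1.** For $m=0$ and $B\le H\ell$, rule (3) is InfoSFT with $\bar p=e^{-\ell/B}$. The constant is set by the budget rather than by the expert's average confidence.

**Remark 2.2.** Using the whole response as one block gives *prefix lifting*. Here $\eta_t=\min\{\ell_t,[k-A_{t-1}]_+\}$ with $k=\log^+(H\ell/B)$, and $r_t$ is as in (3). It needs only the running sum $A_{t-1}$.

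## 3 Examples

The price of locality is visible without any adversarial construction. In this section the expert is deterministic, so the *loss* is $L=\mathrm{KL}(p^*\|\pi)=\sum_t\log(1/r_t)$.

We compare token-wise rules with the response-level proximal step $\pi=(1-\varepsilon)\pi_0+\varepsilon\delta_{y^*}$. By convexity of KL, this step satisfies

$$D\le\varepsilon A_H,\qquad L\le\log(1/\varepsilon).\tag{4}$$

**One long demonstration.** Take $H=1000$ and $q_t=0.1$ for all $t$. InfoSFT with its default $\bar p=0.93$ has $D\approx27.1$ and $L\approx72.6$. No other weight depending only on $q_t$ does better at this drift, because (1) is increasing in the common value of the $r_t$ on $[0.1,1]$.

At the same drift, (4) gives $L<4.5$. The two models produce the correct response with probabilities of about $3\times10^{-32}$ and more than $10^{-2}$.

**Independent token likelihoods.** The gap persists for a weight tuned to the data, with loss and drift averaged over prompts.

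**Proposition 3.1.** *Let the expert be deterministic. Let $q_1,\dots,q_H$ be i.i.d. in $[e^{-\ell},1]$, with mean surprisal $\mu>0$. Let $r_t=\rho(q_t)$, where $\rho$ may depend on $H$ and on the law of $q_t$. If $\theta:=\mathbb E L/H\le1/2$, then*

$$(1+\mathbb EL)\cdot\mathbb ED\ \ge\ \big(\mu-\ell\theta-H_b(\theta)\big)H .$$

*Consequently, for a fixed law and fixed $\beta>0$, every such rule has $\mathbb E[L+\beta D]\ge(2-o(1))\sqrt{\beta\mu H}$ as $H\to\infty$. The response-level step achieves at most $1+\log(\beta\mu H)$ once $\beta\mu H\ge1$.*

On these examples a rule could escape by treating the first few positions differently. The next section shows that, in the worst case, neither positions nor short windows provide an escape.

## 4 Theory: Limits of Local Weighting

**Warmup.** We now allow stochastic experts with $p^*\ll\pi_0$. For a response $y$, let the *exit time* $T\in\{0,\dots,H\}$ be the length of its longest common prefix with $y^*$. Let $P$, $Q$ and $R$ be the laws of $T$ under $p^*$, $\pi_0$ and $\pi$. In particular, $R(T\ge t)=\bar r_t$.

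**Lemma 4.1 (Reduction to exit times).** *Fix $y^*$.*

*(a) Every law $R\ll Q$ is the exit-time law of some update.*

*(b) Every update satisfies $D=\mathrm{KL}(R\|Q)$ and $\mathrm{KL}(p^*\|\pi)=\mathrm{KL}(P\|R)+c$, where the finite constant $c$ does not depend on the update.*

We accordingly define the loss as $L=\mathrm{KL}(P\|R)$. This agrees with Section 3, where $c=0$.

### 4.1 Problem Formulation

A *task* is a pair $(\pi_0,p^*)$. It is *$\ell$-bounded* if every token that the expert can emit has conditional base probability at least $e^{-\ell}$. A rule is *feasible* if $D\le B$ on every demonstration of every $\ell$-bounded task. Rules may depend on $H$, $\ell$ and $B$.

The oracle knows $p^*$ and chooses all the weights jointly, under the same budget. Its loss is

$$L^*=\min\{\mathrm{KL}(P\|R):\ \mathrm{KL}(R\|Q)\le B\}.$$

The *regret* of a rule on a task is $\mathbb E_{y^*\sim p^*}[L-L^*]$. By Lemma 4.1, this is its excess population KL over the oracle. For $H=1$ and $B=\infty$, it is the oracle gap studied by Sabbaghi et al.

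Let $\mathrm{Reg}_m$ be the infimum, over feasible rules with memory $m$, of the worst regret on an $\ell$-bounded task. Define $\mathrm{Reg}_{\rm all}$ in the same way for whole-response rules. We abbreviate $c_H=1+\max\{\ell,\log(H+1)\}$.

### 4.2 The Price of a Window

**Theorem 4.2 (Minimax regret of local rules).** *Let $\ell>0$, $B\ge1$ and $m\ge0$, and let $h$ be as in (2).*

*(a) Windowed lifting is feasible. On every demonstration of every $\ell$-bounded task it has $L\le h(H+m)+c_H$. Hence $\mathrm{Reg}_m\le h(H+m)+c_H$.*

*(b) There is a number $\kappa=\kappa(B,\ell)\in(0,1)$, independent of $H$ and $m$, such that*

$$\mathrm{Reg}_m\ \ge\ \big[\sqrt{\kappa hH}-1\big]_+^2-\log^+(H\ell/B).$$

*For fixed $\ell$, we have $\kappa\to1$ as $B\to\infty$.*

*(c) If $\ell$ is fixed, $B\to\infty$ and $B+m=o(H/\log H)$, then*

$$\mathrm{Reg}_m=(1+o(1))\,\frac{H\ell}{B}\,e^{-W(m\ell/B)}.$$

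*If also $m=o(B)$, then InfoSFT with $\bar p=e^{-\ell/B}$ attains this value.*

The factor $e^{-W(x)}$, with $x=m\ell/B$, is the entire first-order benefit of context. It is about $0.57$ at $x=1$ and $0.17$ at $x=10$, and it decays like $(\log x)/x$.

For fixed $B$ and $\ell$, part (b) has two further consequences. Every fixed $m$ gives $\mathrm{Reg}_m=\Omega(H)$. Moreover, regret $O(\log H)$ forces $h=O(\log H/H)$, and hence $m=h^{-1}\log\frac{\ell}{Bh}=\Omega(H)$.

The formula has a simple origin. A rule that loses at most $h$ nats per position can leave, on average, at most $h(m+b)$ nats unlearned in the first $b$ tokens of a hard passage. Otherwise, repeating that passage with gaps would make it lose too much. A long hard passage then causes drift of about $\ell\sum_be^{-h(m+b)}\approx(\ell/h)e^{-hm}$. Setting this equal to $B$ gives (2).

**Remark.** The proof of (b) uses a fixed finite family of tasks with a binary vocabulary and one known deterministic expert. The bound therefore also holds for rules that see the expert's probabilities, such as the per-token oracle of Sabbaghi et al. It also holds if the model is altered arbitrarily off the demonstration. Such changes leave $L$ unchanged on these tasks, and by data processing they cannot reduce the drift.

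### 4.3 Rules That Read the Whole Response

**Theorem 4.3 (Minimax regret without locality).** *Let $\ell>0$ and $B\ge1$.*

*(a) $\mathrm{Reg}_{\rm all}\le\log(H+1)$.*

*(b) If $\ell\ge\log2$, then $\mathrm{Reg}_{\rm all}\ge\log H-\log64$.*

*(c) Prefix lifting is feasible and has regret at most $\log^+(H\ell/B)+c_H$.*

The term $\log H$ in (b) is the cost of not knowing where the expert's responses branch away from the demonstration. It cannot be removed by enlarging the budget.

## 5 Conclusion

In the tabular proximal model, and in the regime of Theorem 4.2(c), InfoSFT with a budget-dependent constant is asymptotically minimax among token-local rules. Changing the weight function cannot improve its leading constant. Changing what the weight depends on can: at a fixed budget, the surprisal of the prefix reduces worst-case regret from linear to logarithmic in the response length.

These results concern one demonstration per prompt and the response-level divergence $\mathrm{KL}(\pi\|\pi_0)$. They do not cover a budget summed along teacher-forced prefixes, or the nonlocal effects of parameter sharing. We have not tested the rules on language models.

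## Appendix A: Proofs

We write $\mathrm{Ent}$ for Shannon entropy. We use the elementary inequalities

$$1-e^{-x}\ge \frac{x}{1+x}\quad(x\ge0),\qquad \mathrm{kl}(r\|q)\ge r\log(1/q)-H_b(r).$$

### Proof of Proposition 3.1

We have $\theta=\mathbb E\log(1/r_1)$. Hence $\mathbb E r_1\ge e^{-\theta}$ by Jensen's inequality, and $\mathbb E(1-r_1)\le\theta$. By (1) and independence,

$$\mathbb ED=\mathbb E\,\mathrm{kl}(r_1\|q_1)\sum_{t=0}^{H-1}(\mathbb Er_1)^t .$$

The sum is at least $\int_0^He^{-\theta t}\,dt\ge H/(1+\theta H)$. Since $H_b$ is concave, and increasing on $[0,1/2]$,

$$\mathbb E\,\mathrm{kl}(r_1\|q_1)\ge\mathbb E[r_1\ell_1]-\mathbb EH_b(r_1)\ge\mu-\ell\theta-H_b(\theta).$$

This proves the first claim.

For the second, we may assume $\mathbb EL\le2\sqrt{\beta\mu H}$, so that $\theta\to0$. The AM–GM inequality then gives

$$1+\mathbb EL+\beta\,\mathbb ED\ge2\sqrt{\beta(\mu-o(1))H}.$$

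The last claim is (4) with $\varepsilon=1/(\beta\mu H)$. ∎

### Proof of Lemma 4.1

**(a)** Set $r_t=R(T\ge t)/R(T\ge t-1)$, or $r_t=1$ if the denominator vanishes. If $q_t=1$, then $Q(t-1)=0$. Hence $R(t-1)=0$ and $r_t=1$, as required.

**(b)** On each event $\{T=t\}$, the ratio $\pi(y)/\pi_0(y)$ is constant and equals $R(t)/Q(t)$. Taking the expectation of its logarithm under $\pi$ gives $D=\mathrm{KL}(R\|Q)$. Taking it under $p^*$ gives

$$\mathrm{KL}(p^*\|\pi)-\mathrm{KL}(p^*\|\pi_0)=\mathrm{KL}(P\|R)-\mathrm{KL}(P\|Q).\qquad∎$$

### Proof of Theorem 4.2(a)

The first lemma applies to any choice of the $\eta_t$. Write $\Lambda_t=\eta_1+\dots+\eta_t$.

**Lemma A.1.** *Let $\eta_t\in[0,\ell_t]$ and $r_t=\max\{q_t,e^{-\max\{\eta_t,1/H\}}\}$. On an $\ell$-bounded task,*

$$D\le\sum_te^{-\Lambda_t}(\ell_t-\eta_t),\qquad L\le\Lambda_H+c_H .$$

*Proof.* We have $\eta_t\le\log(1/r_t)\le\min\{\ell_t,\eta_t+1/H\}$. Therefore $e^{-\Lambda_H-1}\le\bar r_t\le e^{-\Lambda_t}$.

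Since $r_t\ge q_t$, we have $\mathrm{kl}(r_t\|q_t)\le r_t\log(r_t/q_t)\le r_t(\ell_t-\eta_t)$. Substituting in (1) bounds $D$.

For the loss, note that $L\le\max\{\log(1/R(t)):P(t)>0\}$. First, $R(H)=\bar r_H\ge e^{-\Lambda_H-1}$. Next, suppose $t<H$ and $P(t)>0$. Then the expert can emit a token other than $y^*_{t+1}$ after $y^*_{\le t}$, so $1-q_{t+1}\ge e^{-\ell}$. Thus

$$R(t)=\bar r_t(1-r_{t+1})\ge e^{-\Lambda_H-1}\min\Big\{e^{-\ell},\frac1{H+1}\Big\}.\qquad∎$$

Now take $\eta_t$ from (3). Its $j$-th summand equals

$$\min\{k,A_t-A_{s-1}\}-\min\{k,A_{t-1}-A_{s-1}\},\qquad s=t-j.$$

Telescoping for each block start $s$ gives

$$\Lambda_t=\frac1{m+1}\sum_{s=1-m}^{t}\min\big\{k,\ A_{\min\{s+m,t\}}-A_{s-1}\big\}.\tag{5}$$

For $t=H$ there are $H+m$ terms, so $\Lambda_H\le h(H+m)$. Lemma A.1 then gives the loss bound.

To bound the drift, we must show that no arrangement of the surprisals makes $\Lambda_t$ small.

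**Lemma A.2.** *If $A_t\le k$, then $\Lambda_t=A_t$. If $A_t\ge k$, then*

$$\Lambda_t\ge k\qquad\text{and}\qquad\Lambda_t\ge hm+\frac{h}{\ell}(A_t-k).$$

*Proof.* Fix $t$ and put $A=A_t$. For this proof, redefine $A_i=A$ for $i>t$. Then (5) reads

$$(m+1)\Lambda_t=\sum_{j\in\mathbb Z}\min\{k,\ A_j-A_{j-m-1}\}.$$

Each token belongs to exactly $m+1$ of these windows. This proves the first claim.

Suppose $A\ge k$. Let token $i$ occupy the interval $(A_{i-1},A_i]$. The $j$-th summand is the length of the set of $z\in(A_{j-m-1},A_j]$ with $A_j-z\le k$. Exchanging the sum and the integral,

$$(m+1)\Lambda_t=\int_0^A n(z)\,dz,$$

where, for $z\in(A_{i-1},A_i]$,

$$n(z)=\#\{a\in\{0,\dots,m\}:A_{i+a}-z\le k\}.$$

For $z\ge A-k$ we have $n(z)=m+1$. This gives $\Lambda_t\ge k$.

For every $z$ in token $i$, we have $A_{i+a}-z\le(A_i-z)+a\ell$. Hence $n(z)\ge\nu(A_i-z)$, where

$$\nu(\zeta)=\#\{a\in\{0,\dots,m\}:\zeta+a\ell\le k\}.$$

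The function $\nu$ is nonincreasing on $[0,\ell]$ and is at most $1+k/\ell$. Since $B\ge1$, we have $h\le\ell$ and thus $k\le(m+1)\ell$. It follows that $\int_0^\ell\nu=k$, and by monotonicity $\int_0^{\ell_i}\nu\ge k\ell_i/\ell$.

Summing over tokens, the lower bound $\nu$ contributes at least $kA/\ell$ to $\int_0^A n$. On $[A-k,A]$, the function $n$ exceeds this lower bound by at least $m-k/\ell$. Therefore

$$(m+1)\Lambda_t\ge\frac{kA}{\ell}+k\Big(m-\frac k\ell\Big).$$

Dividing by $m+1$ finishes the proof. ∎

Let $Z_t=[A_t-k]_+$. We claim that $\ell_t-\eta_t\le Z_t-Z_{t-1}$. There are three cases.

- If $A_t\le k$, both sides vanish by Lemma A.2.
- If $A_{t-1}\ge k$, the right side equals $\ell_t$.
- Otherwise, Lemma A.2 gives $\eta_t=\Lambda_t-A_{t-1}\ge k-A_{t-1}$, so $\ell_t-\eta_t\le A_t-k$.

Only indices with $A_t>k$ contribute to the drift bound. By Lemmas A.1 and A.2 and by (2),

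$$D\le e^{-hm}\sum_te^{-hZ_t/\ell}(Z_t-Z_{t-1})\le e^{-hm}\int_0^\infty e^{-hz/\ell}\,dz=\frac{\ell}{h}e^{-hm}=B.\qquad∎$$

### Proof of Theorem 4.2(b)

The convex function $x\mapsto\ell x-1-\log(1+x)$ is negative at $0$ and tends to infinity. Let $M$ be the unique positive point at which it equals $B$, and set

$$\kappa=e^{-\ell/B}\frac{B}{\ell M}.$$

We have $M>B/\ell$, and $\ell M/B\to1$ as $B\to\infty$. Hence $\kappa$ has the stated properties.

**The tasks.** The vocabulary is $\{0,1\}$, and the expert always outputs $1^H$. Given a set $X\subseteq\{1,\dots,H\}$ of *hard* positions, the base model emits independent bits. It emits $1$ with probability $e^{-\ell}$ at hard positions and with probability $1$ elsewhere.

These tasks are $\ell$-bounded. On each of them $L=\sum_t\log(1/r_t)$, and (4) gives $L^*\le\log^+(H\ell/B)$.

Fix a feasible rule with window $(m_1,m_2)$, and let $\bar L$ be its largest loss on these tasks. Put $g=\kappa h$. It suffices to show that $\bar L\ge(\sqrt{gH}-1)^2$ when $gH>1$. Set

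$$\varepsilon=(gH)^{-1/2},\qquad n=\lceil\varepsilon H\rceil,\qquad N=H-n+1>(1-\varepsilon)H .$$

**Step 1: the budget limits survival on a long hard passage.** For $1\le s\le N$, consider the task $X_s=\{s,\dots,H\}$. On this task, let

$$U_s(b)=\sum_{t=s}^{s+b-1}\log(1/r_t)\qquad(1\le b\le n).$$

Since $r_t=1$ for $t<s$, the variable $T'=T-s+1$ is a nonnegative integer under $R$. Its mean is

$$M_s=\sum_{t=s}^H\bar r_t\ \ge\ \sum_{b=1}^ne^{-U_s(b)}.$$

The geometric law maximizes entropy for a given mean, so $\mathrm{Ent}(R)\le1+\log(1+M_s)$. Also, $Q(T)\le e^{-\ell T'}$. Hence

$$B\ge\mathrm{KL}(R\|Q)\ge\ell M_s-1-\log(1+M_s).$$

It follows that $M_s\le M$, and so

$$\sum_{b=1}^ne^{-U_s(b)}\le M\qquad\text{for all }s\le N.\tag{6}$$

**Step 2: repeating the passage multiplies the loss.** Fix $b\le n$ and a residue $c$ modulo $b+m$. Consider the periodic task in which $t$ is hard exactly when

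$$(t-c)\bmod(b+m)\in\{0,\dots,b+m_2-1\}.$$

Let $s\le N$ with $s\equiv c$. This task has the same records as $X_s$ at all positions in $[s-m_1,\ s+b-1+m_2]$. The rule therefore chooses the same $r_s,\dots,r_{s+b-1}$ on both tasks.

The intervals $[s,s+b-1]$ with $s\equiv c$ are disjoint, and every term of $L$ is nonnegative. Hence $\sum_{s\le N,\ s\equiv c}U_s(b)\le\bar L$. Summing over the $b+m$ residues gives

$$\frac1N\sum_{s=1}^NU_s(b)\le(b+m)\frac{\bar L}{N}.\tag{7}$$

**Step 3: combining the bounds.** Suppose that $\bar L\le(\sqrt{gH}-1)^2=(1-\varepsilon)^2gH$. Then $\bar L/N\le g':=(1-\varepsilon)g$. Average (6) over $s$, and apply Jensen's inequality and (7):

$$M\ \ge\ \sum_{b=1}^ne^{-g'(b+m)}=e^{-g'm}\,\frac{1-e^{-g'n}}{e^{g'}-1}.$$

We bound the three factors, using $g'\le h\le\ell/B$.

- By (2), $e^{-g'm}\ge e^{-hm}=hB/\ell$.
- Since $g'n\ge(1-\varepsilon)/\varepsilon>\log(1/\varepsilon)$, we have $1-e^{-g'n}>1-\varepsilon$.
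- Finally, $e^{g'}-1\le g'e^{g'}\le(1-\varepsilon)\kappa h\,e^{\ell/B}$.

The right side therefore strictly exceeds $Be^{-\ell/B}/(\ell\kappa)=M$, which is a contradiction. ∎

### Proof of Theorem 4.2(c)

If $hm\le1$, then (2) gives $1/h\le eB/\ell$. Otherwise $1/h<m$. In both cases $1/h=o(H/\log H)$, so $hH/\log H\to\infty$. Since $m=o(H)$ and $\kappa\to1$, the bounds in (a) and (b) are both $(1+o(1))hH$.

If $m=o(B)$, then $hH=(1+o(1))H\ell/B$. By Remark 2.1 and part (a) with memory $0$, InfoSFT attains this value. ∎

### Proof of Theorem 4.3

**(a)** The set $\mathcal C=\{R:\mathrm{KL}(R\|Q)\le B\}$ is compact and convex, and it is determined by $q_1,\dots,q_H$. For each $t\in\{0,\dots,H\}$, choose $R^{(t)}\in\mathcal C$ that maximizes the mass at $t$. By Lemma 4.1(a), there is an update with exit-time law

$$R=\frac1{H+1}\sum_{t=0}^HR^{(t)}\in\mathcal C .$$

For every $R'\in\mathcal C$ and every $t$, we have $R(t)\ge R'(t)/(H+1)$. Taking $R'$ to be the oracle's choice gives $L\le L^*+\log(H+1)$.

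**(b)** Let $\pi_0$ be uniform on $\{0,1\}^H$. Draw $j$ uniformly from $J=\{j_0,\dots,H\}$, where $j_0=\lceil H/2\rceil$. Then draw $z$ uniformly from $\{0,1\}^j$. The expert outputs $z$ followed by fair bits. Every such task is $\ell$-bounded.

The demonstration is uniform and independent of $j$, so the rule's choice of $R$ is independent of $j$. Condition on the demonstration. The expert's exit-time law is $P_j=Q(\,\cdot\mid T\ge j)$, a shifted and truncated geometric law. It satisfies

$$\mathrm{Ent}(P_j)\le\log4,\qquad P_j(t)\le2^{j-t},\qquad \mathrm{KL}(P_j\|Q)=j\log2 .$$

Put $\varepsilon=\min\{1,B/(H\log2)\}$. By convexity, the law $(1-\varepsilon)Q+\varepsilon P_j$ is within the budget. Hence $L^*\le\log(1/\varepsilon)$.

Let $\sigma=R(T\ge j_0)$. By data processing,

$$B\ge\mathrm{kl}(\sigma\|2^{-j_0})\ge\sigma j_0\log2-\log2 .$$

Since $B\ge1$ and $\sigma\le1$, this gives $\sigma\le4\varepsilon$.

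Let $\bar P$ be the average of the $P_j$. It is supported on $\{T\ge j_0\}$, and its atoms are at most $2/|J|\le4/H$. Therefore

$$\frac1{|J|}\sum_{j\in J}\mathrm{KL}(P_j\|R)=\mathrm{Ent}(\bar P)-\frac1{|J|}\sum_{j\in J}\mathrm{Ent}(P_j)+\mathrm{KL}(\bar P\|R)\ \ge\ \log\frac H4-\log4+\log\frac1{4\varepsilon}.$$

Subtracting $\log(1/\varepsilon)$ shows that the regret, averaged over tasks, is at least $\log H-\log64$. Some task has at least this regret.

**(c)** For prefix lifting, $\Lambda_t=\min\{k,A_t\}$. In particular, $\Lambda_t=k$ whenever $\eta_t<\ell_t$. Lemma A.1 gives $D\le e^{-k}H\ell\le B$ and $L\le k+c_H$. Since $L^*\ge0$, the regret is at most $\log^+(H\ell/B)+c_H$. ∎
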